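\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem*{remark*}{Remark}

\newcommand{\al}{\alpha}
\newcommand{\be}{\beta}
\newcommand{\la}{\lambda}
\newcommand{\si}{\sigma}
\newcommand{\ep}{\varepsilon}
\renewcommand{\P}{\operatorname{\mathsf{P}}}
\newcommand{\E}{\operatorname{\mathsf{E}}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}

\title{Exact one-sided Rosenthal-type inequalities beyond $p=3$}
\author{Claude}
\date{Autonomous unpublished manuscript}
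\maketitle

\begin{abstract}
Let $S$ be a sum of independent random variables with nonpositive means, whose
second moments add up to at most $1$ and whose positive parts have $p$th
moments adding up to at most $\be$. The exact upper bound on $\E(S-x)_+^p$,
known for $p=3$, is found for all real $x$ and all $\be>0$ when $2<p\le3$ or
$p\ge4$, and for all small enough $\be$ (depending on $p$ and $x$) when
$3<p<4$. These results are proved for classes of generalized moments, and the
class known for $p=3$ is enlarged. For each $p\in(3,4)$, the formula valid for
the other exponents is shown to fail for some $\be$ and some positive
combination of two truncated powers.
\end{abstract}

\section{Introduction, summary, and discussion}\label{intro}

Fix real numbers $p>2$ and $\be>0$, and consider sums $S=X_1+\dots+X_n$ of
independent random variables (r.v.'s) satisfying
\begin{equation}\label{eq:conds}
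 \E X_i\le0\ \text{ for all }i,\qquad \sum\E X_i^2\le1,\qquad
 \sum\E(X_i)_+^p\le\be .
\end{equation}
Here $x_+:=\max(x,0)$, so that only second moments are required of the left
tails. Write $M_p(f,\be)$ for the supremum of $\E f(S)$ over all $n$ and all
such $X_i$'s.

The moment functions $f\colon\R\to\R$ will be taken from the classes
\begin{align*}
 \F^2&:=\{f\in\C^2\colon f,\ f',\ f''\text{ are nondecreasing}\},\\
 \F^3&:=\{f\in\F^2\colon f''\text{ is convex}\},\\
 \F^p&:=\{f\in\F^3\colon (f''')^{1/(p-3)}\text{ is convex}\}\quad\text{for }p\ge4,
\end{align*}
with $f'''$ understood as a right derivative. For $f\in\F^2$ put
\[
 \ell_p(f):=\limsup_{x\to\infty}\frac{f(x)}{x^p},\qquad
 K_p(f):=\sup_{x\in\R,\,u>0}\frac{f''(x+u)-f''(x)}{p(p-1)u^{p-2}} .
\]
Two integrations show that $\ell_p(f)\le K_p(f)$. The basic examples are the
finite sums
\begin{equation}\label{eq:mix}
 f(x)=\sum_j a_j(x-t_j)_+^p,\qquad a_j\ge0,\quad t_j\in\R .
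\end{equation}
For them $\ell_p(f)=\sum a_j$. Moreover, $K_p(f)=\ell_p(f)$ if $p\le3$, and
$f\in\F^p$ if $p\ge4$, by Minkowski's inequality.

Let $Z$ be a standard normal r.v., let $\Pi_\la$ be a Poisson r.v.\ with mean
$\la$, and put
\[
 Y_0:=Z,\qquad Y_c:=c\,(\Pi_{1/c^2}-1/c^2)\ \text{ for }c>0,\qquad
 c_\be:=\be^{1/(p-2)} .
\]

\begin{remark*}
Each $f\in\F^2$ is bounded below by an affine function, so that $\E f(S)$ is
well defined. If $\ell_p(f)=\infty$, then $M_p(f,\be)=\infty$; see
Lemma~\ref{lem:lower}. The assumption $\ell_p(f)<\infty$ below therefore
excludes only a trivial case.
\end{remark*}

Pinelis \cite[Theorem~1]{pin-p3} proved that
\begin{equation}\label{eq:known}
 M_3(f,\be)=\E f(Z)+\tfrac16\,f'''(\infty-)\,\be\qquad\text{for }f\in\F^3 .
\end{equation}
The following theorem contains \eqref{eq:known}, removes the convexity of $f''$
from the corresponding inequality, and treats other exponents.

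\begin{theorem}\label{th:main}\
\begin{enumerate}
\item[\rm(I)] Let $2<p\le3$, $f\in\F^2$ and $K_p(f)<\infty$. Then, under
\eqref{eq:conds},
\begin{equation}\label{eq:I}
 \E f(S)\le\E f(Z)+K_p(f)\,\be ,
\end{equation}
and this bound equals $M_p(f,\be)$ whenever $K_p(f)=\ell_p(f)$. Inequality
\eqref{eq:I} also holds without independence if the $X_i$'s are adapted to a
filtration $(\G_i)$ and the first two conditions in \eqref{eq:conds} are
replaced by $\E(X_i|\G_{i-1})\le0$ and $\sum\E(X_i^2|\G_{i-1})\le1$ almost
surely.

\item[\rm(II)] Let $p\ge4$, $f\in\F^p$ and $\ell_p(f)<\infty$. Then for all
$\be>0$
\begin{equation}\label{eq:II}
 M_p(f,\be)=\max_{0\le c\le c_\be}
 \big[\E f(Y_c)+\ell_p(f)\,(\be-c^{p-2})\big].
\end{equation}

\item[\rm(III)] Let $p>3$, $f\in\F^3$ and $\ell_p(f)<\infty$. Then there is
$\be_0=\be_0(p,f)>0$ such that
\begin{equation}\label{eq:III}
 M_p(f,\be)=\E f(Y_{c_\be})\qquad\text{for all }\be\in(0,\be_0].
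\end{equation}
\end{enumerate}
\end{theorem}

For $f\in\F^3$ one has $K_3(f)=\ell_3(f)=f'''(\infty-)/6$, which recovers
\eqref{eq:known}. In \eqref{eq:II}, jumps of a single size $c$ carry all of the
variance and use the part $c^{p-2}$ of $\be$. The rest of $\be$ goes to a very
large and very rare jump. For truncated powers one obtains the following.

\begin{corollary}\label{cor:powers}
For all real $x$ and all $\be>0$, with the suprema taken under
\eqref{eq:conds},
\begin{alignat}{2}
 \sup\E(S-x)_+^p&=\be+\E(Z-x)_+^p&&\text{if }2<p\le3,\label{eq:small}\\
 \sup\E(S-x)_+^p&=\be+\max_{0\le c\le c_\be}\big[\E(Y_c-x)_+^p-c^{p-2}\big]
 \quad&&\text{if }p\ge4,\label{eq:large}\\
 \sup\E(S-x)_+^q&=\E(Y_{c_\be}-x)_+^q&&\text{if }p\ge q\ge4,\ x\le0.
 \label{eq:poisson}
\end{alignat}
\end{corollary}

The maximum in \eqref{eq:large} need not be attained at $c_\be$, since
$\E(Y_{c_\be}-x)_+^p<\be$ for large $x$. Taking $x=0$ and $\be=1$ and
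rescaling, one finds the least constant $C_p$ in the one-sided form
\[
 \E S_+^p\le C_p\max\Big(\sum\E(X_i)_+^p,\ \big(\sum\E X_i^2\big)^{p/2}\Big)
\]
of Rosenthal's inequality \cite{rosenthal}, for independent $X_i$'s with
$\E X_i\le0$. It is $1+\E Z_+^p$ for $2<p\le3$ and $\E(\Pi_1-1)_+^p$ for
$p\ge4$. For instance, $C_4=4-1/e$.

For the functions \eqref{eq:mix}, formula \eqref{eq:II} holds for $2<p\le3$ as
well, with the maximum at $c=0$ (by part (I) and Lemma~\ref{lem:lower}). The
next statement shows that it holds for all of them, and all $\be$, exactly when
$p\notin(3,4)$. It also supplies a bound valid for all $\be$ in the remaining
range.

\begin{proposition}\label{prop:gap}
Let $3<p<4$.
\begin{enumerate}
\item[\rm(a)] There are $\be>0$ and a function $f$ of the form \eqref{eq:mix},
with two terms, for which the left-hand side of \eqref{eq:II} is strictly
greater than the right-hand side.
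\item[\rm(b)] For all real $x$ and all $\be>0$, conditions \eqref{eq:conds}
imply
\begin{equation}\label{eq:gap}
 \E(S-x)_+^p\le\E(Y_{c_\be}-x)_+^p+\be .
\end{equation}
This statement becomes false if either term on the right is multiplied by a
constant less than $1$, or if $Y_{c_\be}$ is replaced by $Z$.
\end{enumerate}
\end{proposition}

The exact value of $\sup\E(S-x)_+^p$ for $3<p<4$ and $\be>\be_0$ is not
determined here.

At $p=3$, part (I) covers functions such as $x\mapsto x_+^3-(x-1)_+^3$, which
are not in $\F^3$. By contrast, the comparison theorem from which
\eqref{eq:known} was derived does not extend to truncated powers of order less
than $3$ \cite[Proposition~2.5]{pin-hoeff}. If the inequality is to hold for all
shifts and scales, then the class and the constant in part (I) are the best
possible:

\begin{proposition}\label{prop:class}
Let $f\in\C^2$ be of polynomial growth, and let $0\le K<\infty$. The inequality
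\begin{equation}\label{eq:class}
 \E f(x+X)\le\E f(x+\si Z)+K\E X_+^3
\end{equation}
holds for all real $x$, all $\si>0$ and all r.v.'s $X$ with $\E X\le0$,
$\E X^2\le\si^2$ and $\E X_+^3<\infty$ if and only if $f\in\F^2$ and
$K_3(f)\le K$.
\end{proposition}

Apart from \eqref{eq:known}, the closest earlier results concern zero-mean
summands and a constraint on $\sum\E|X_i|^p$. Using Tyurin's work
\cite{tyurinSPL}, Pinelis \cite[Theorem~1.5]{pin-exact} obtained the two-sided
counterpart of \eqref{eq:small}. That upper bound follows on adding
\eqref{eq:small} for $S$ and for $-S$. The exact bound on $\E|S|^p$ was found in
\cite{pin-exact} for $p\ge5$ as well. It was recently completed for $4<p<5$ by
Chen et al.\ \cite{chen}, who credit Ivanisvili with the range $3\le p\le4$ and
with the cases of small and large Poisson intensity for $4<p<5$. In that problem
the Gaussian form of the bound persists up to $p=4$, whereas by
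Proposition~\ref{prop:gap} the one-sided Gaussian form fails for $3<p<4$. For
$q\ge5$ and under the constraint on absolute moments, a version of
\eqref{eq:poisson} is indicated in \cite[Remark~1.4]{pin-exact}. That remark
does not cover thresholds $x>0$, for which the second term in \eqref{eq:II} is
needed.

Part (I) rests on Lemma~\ref{lem:zero}, a one-sided version of the bound of
Tyurin \cite{tyurin09,tyurinSPL} and Goldstein \cite{goldstein} on the distance
between a distribution and its zero-bias transform \cite{gold-rein}. Parts (II)
and (III) use Utev's comparison with accompanying laws \cite{utev} and the
variational method of \cite{pin-exact}, including the device of letting one atom
escape to infinity. The additional ingredients are a convexity property of the
first variation in the reciprocal of the jump size, for (II), and the estimate
\eqref{eq:osc}, for (III). Lemma~\ref{lem:zero} also gives

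\begin{corollary}\label{cor:square}
Under \eqref{eq:conds} with $p=3$, for all real $x$
\[
 \E(S-x)_+^2\le\E(Z-x)_+^2+\frac{\sqrt{2\pi}}8\,\be .
\]
In particular, $\E S_+^2\le0.5+0.314\,\be$.
\end{corollary}

The constant $\sqrt{2\pi}/8$ appears in \cite[Theorem~4]{tyurin09}, with
absolute third moments. The last bound improves the bound $0.555+0.232\,\be$ of
\cite[Corollary~2]{pin-p3} for $\be\le0.67$, and it tends to the Gaussian value
$1/2$ as $\be\to0$.

\section{Proofs}\label{proofs}

Different r.v.'s occurring in one sum are taken to be independent, except in the
supermartingale argument. Call a r.v.\ \emph{simple} if it has mean zero and
finitely many values. For a convex $f\in\C^1$ put
$\bar f(y):=f(y)-f(0)-f'(0)y\ge0$. Fatou's lemma for $\bar f$ shows that
$\E f(W)$ is lower semicontinuous under convergence in distribution of zero-mean
r.v.'s $W$ to a zero-mean limit.

For a nondecreasing convex $f\in\C^1$, it suffices to prove upper bounds for
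independent summands when these are simple. Indeed, first replace $X_i$ by
$(X_i)_+-\theta_i(-X_i)_+\ge X_i$, with $\theta_i\in[0,1]$ chosen to make the
mean zero. Then take conditional expectations with respect to finite
$\si$-algebras increasing to $\si(X_i)$. Neither step increases $\E X_i^2$ or
$\E(X_i)_+^p$, and lower semicontinuity applies in the limit.

The zero-bias transform $X^*$ of a simple r.v.\ $X$ with variance $\si^2>0$ is
defined by
\begin{equation}\label{eq:zb}
 \E Xg(X)=\si^2\E g'(X^*)\qquad\text{for all }g\in\C^1 .
\end{equation}
If $X$ takes just two values, $-a$ and $b$, then $\si^2=ab$ and $X^*$ is uniform
on $[-a,b]$.

\begin{lemma}\label{lem:zero}
Let $\omega$ and $h$ be continuous on $\R$. Suppose that $\omega$ vanishes on
$(-\infty,0]$ and is concave on $[0,\infty)$, and that
$h(y+u)\le h(y)+\omega(u)$ for all real $y$ and $u$. Then for every nonzero
simple r.v.\ $X$
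\[
 \E h(X^*)\le\E h(X)+\E\omega(X^*).
\]
\end{lemma}

\begin{proof}
Subtract from the law of $X$ the largest possible multiple of the zero-mean law
on its smallest and largest values, and repeat this with the remainder. (See
\cite{pin-disint} for decompositions of this kind.) One finds that the law of
$X$ is a mixture, with weights $w_0,\dots,w_k\ge0$, of the laws of zero-mean
r.v.'s $\xi_j\in\{-a_j,b_j\}$, where
\[
 0=a_0<a_1\le\dots\le a_k,\qquad 0=b_0<b_1\le\dots\le b_k .
\]
By \eqref{eq:zb}, the law of $X^*$ is the mixture of the laws of $\xi_j^*$,
$j\ge1$, with weights $w_ja_jb_j/\si^2$.

Fix $i$ and write $a=a_i$, $b=b_i$, $m=\E h(\xi_i)$. Since $h$ is nondecreasing,
$h(y)-\omega(y)\le m$ for $y\le-a$. The same is true for $y\ge b$: then
$y-\xi_i\ge0$, and concavity gives
\[
 h(y)\le\E\big[h(\xi_i)+\omega(y-\xi_i)\big]\le m+\omega(y).
\]
Next, use $h(y)\le h(-a)+\omega(y+a)$ on $[-a,b-a]$ and $h(y)\le h(b)$ on
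$[b-a,b]$ to get
\[
 \int_{-a}^b\big(h(y)-\omega(y)\big)\,dy\le b\,h(-a)+a\,h(b)=(a+b)m .
\]
So the average of $h-\omega$ over any interval containing $[-a,b]$ is at most
$m$. Hence
\[
 \E(h-\omega)(\xi_j^*)\le m_j:=\min_{0\le i\le j}\E h(\xi_i)
 \qquad\text{for }j\ge1 .
\]
Put also $m_0:=h(0)$. The sequence $(m_j)$ is nonincreasing and $(a_jb_j)$ is
nondecreasing. As $\sum w_ja_jb_j=\si^2$, Chebyshev's sum inequality yields
\[
 \E(h-\omega)(X^*)\le\si^{-2}\sum w_ja_jb_jm_j\le\sum w_jm_j\le\E h(X).
 \qedhere
\]
\end{proof}

For a finite measure $H$ with compact support in $[0,\infty)$, let $Y_H$ be a
zero-mean infinitely divisible r.v.\ with
\[
 \E e^{zY_H}=\exp\int\frac{e^{zu}-1-zu}{u^2}\,H(du),\qquad z\in\mathbb C,
\]
where the integrand equals $z^2/2$ at $u=0$. For the Dirac measure $\delta_c$,
the r.v.\ $Y_{\delta_c}$ is distributed as $Y_c$. Addition of measures
corresponds to addition of independent r.v.'s. On the set of measures on a fixed
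interval $[0,R]$ with mass at most $1$, the law of $Y_H$ depends weakly
continuously on $H$, and $\E e^{|Y_H|}$ is bounded. Hence $\E g(Y_H+y)$ is
jointly continuous in such $H$ and in $y$, for every continuous $g$ of
polynomial growth.

The generator of the L\'evy process with marginals $Y_{\tau H}$, $\tau\ge0$, is
\[
 \A_Hf(x):=\int H(du)\int_0^1(1-s)f''(x+su)\,ds .
\]
If $f\in\C^2$, $f''$ is of polynomial growth and $H_r:=(1-r)H_0+rH_1$, then
\begin{equation}\label{eq:var}
 \E f(Y_{H_1})-\E f(Y_{H_0})
 =\int_0^1\E\big(\A_{H_1}f-\A_{H_0}f\big)(Y_{H_r})\,dr ;
\end{equation}
cf.\ \cite[Lemma~2.5]{pin-exact}. For $H_0=0$ this is Dynkin's formula. In
general, write $H_{r+\ep}=G+\ep H_1$ and $H_r=G+\ep H_0$ with
$G=(1-r-\ep)H_0+rH_1$, and apply Dynkin's formula to both, conditionally on
$Y_G$. Letting $\ep\downarrow0$ shows that the continuous function
$r\mapsto\E f(Y_{H_r})$ has the continuous integrand of \eqref{eq:var} as its
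right derivative.

The growth condition holds if $f\in\F^3$, $p>3$ and $\ell_p(f)<\infty$. Indeed,
$f',f'',f'''$ are then nonnegative and nondecreasing, and
$xf^{(k)}(x)\le f^{(k-1)}(2x)-f^{(k-1)}(x)$ for $x>0$. Thus, for some constant
$C$ and all real $x$,
\begin{equation}\label{eq:growth}
 0\le f^{(k)}(x)\le C(1+x_+^{p-k}),\qquad k=1,2,3 .
\end{equation}

Let $\HH_R$ be the weakly compact set of all probability measures $H$ on $[0,R]$
with $\int u^{p-2}H(du)\le\be$.

\begin{lemma}\label{lem:lower}
Let $f\in\F^2$, $R>0$ and $H\in\HH_R$. Then $M_p(f,\be)\ge\E f(Y_H)$, and
$\E|Y_H|^p\le C(p)(1+\be)$ with $C(p)$ depending only on $p$. If
$\ell_p(f)=\infty$, then $M_p(f,\be)=\infty$. Otherwise
\begin{equation}\label{eq:lower}
 M_p(f,\be)\ge\E f(Y_c)+\ell_p(f)(\be-c^{p-2})\qquad\text{for }0\le c\le c_\be .
\end{equation}
\end{lemma}

\begin{proof}
The measure $H$ is a weak limit of finitely supported measures
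$G=\sum w_j\delta_{u_j}$ with $u_j>0$, $\sum w_j\le1$ and
$\sum w_ju_j^{p-2}\le\be$. For example, take the image of $H$ under
$u\mapsto\max(\lfloor ku\rfloor,1)/k$, multiply it by $\be/(\be+k^{2-p})$, and
let $k\to\infty$. Given such a $G$ and a large $n$, take for each $j$ exactly
$n$ copies of $u_j(\zeta_j-\E\zeta_j)$, where $\zeta_j$ is a Bernoulli r.v.\ with
mean $w_j/(nu_j^2)$. These summands satisfy \eqref{eq:conds}, even with $|X_i|$
in place of $(X_i)_+$, and their sum converges in distribution to $Y_G$. The
first two assertions follow by lower semicontinuity and Rosenthal's inequality
$\E|S|^p\le C(p)\big((\sum\E X_i^2)^{p/2}+\sum\E|X_i|^p\big)$ for independent
zero-mean summands.

Now take $H=(1-w)\delta_c+w\delta_R$ with $w=(\be-c^{p-2})R^{2-p}$ and $R$
large. Then $H\in\HH_R$ and, in distribution,
\begin{equation}\label{eq:split}
 Y_H=Y'+R\,\Pi_\la-R\la,\qquad Y':=Y_{(1-w)\delta_c},\quad\la:=w/R^2 .
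\end{equation}
Keeping only the events $\Pi_\la=0$ and $\Pi_\la=1$ and using Jensen's
inequality, one has
\[
 \E\bar f(Y_H)\ge e^{-\la}\E\bar f(Y'-R\la)+\la e^{-\la}\bar f(R-R\la).
\]
Here $\la R^p=\be-c^{p-2}$, and $R-R\la$ is continuous in $R$ and asymptotic to
$R$. The upper limit as $R\to\infty$ gives \eqref{eq:lower}. With $c=0$ it also
gives $M_p(f,\be)=\infty$ when $\ell_p(f)=\infty$.
\end{proof}

\begin{lemma}\label{lem:opt}
Let $\al:=p-3>0$, $f\in\F^3$ and $\ell_p(f)<\infty$. Then
\begin{equation}\label{eq:reduce}
 M_p(f,\be)=\lim_{R\to\infty}\ \max_{H\in\HH_R}\E f(Y_H).
\end{equation}
Let $R>c_\be$, let $H$ attain this maximum, and for $u>0$ put
\begin{equation}\label{eq:Psi}
 \Psi(u):=u^{-\al}\int_0^1s(1-s)\phi(su)\,ds,\qquad\text{where }
 \phi(y):=\E f'''(Y_H+y).
\end{equation}
Then there are a real $b\ge0$ and a continuous function $D$ on $[0,R]$ such that
\begin{enumerate}
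\item[\rm(i)] $D'(u)=u^\al(\Psi(u)-b)$ for $0<u<R$;
\item[\rm(ii)] every point of $\supp H$ maximizes $D$ over $[0,R]$;
\item[\rm(iii)] if $b>0$, then $\int u^{p-2}H(du)=\be$.
\end{enumerate}
\end{lemma}

\begin{proof}
For a simple r.v.\ $X$ define the measure $H_X(B):=\E X^2I\{X_+\in B\}$. For all
real $x$,
\[
 \E f(x+X)\le f(x)+\A_{H_X}f(x)\le\E f(x+Y_{H_X}).
\]
The first inequality follows from Taylor's formula, because
$f''(x+sX)\le f''(x+sX_+)$. The second follows from Dynkin's formula and
Jensen's inequality, because $\A_{H_X}f$ is convex. Replacing simple summands one
at a time, one gets $\E f(S)\le\E f(Y_G)$ with $G=\sum H_{X_i}$. By
\eqref{eq:conds}, $G$ has mass at most $1$ and $\int u^{p-2}G(du)\le\be$. Placing
the missing mass at $0$ does not decrease $\E f(Y_G)$, as $f$ is convex. Together
with Lemma~\ref{lem:lower}, this proves \eqref{eq:reduce}.

By \eqref{eq:var}, a maximizer $H$ also maximizes the linear functional
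$G\mapsto\int\psi\,dG$ over $\HH_R$, where
\[
 \psi(u):=\int_0^1(1-s)\E f''(Y_H+su)\,ds .
\]
The measure $\delta_0$ satisfies the moment constraint strictly. The Lagrange
multiplier rule for convex problems therefore gives a real $b\ge0$ such that
(iii) holds and $H$ maximizes $\int D\,dG$ over all probability measures $G$ on
$[0,R]$, where $D(u):=\psi(u)-bu^{p-2}/(p-2)$. This implies (ii). Finally,
$\psi'(u)=u^\al\Psi(u)$ for $u>0$, which is (i).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
(I) Write $K=K_p(f)$. The first step is to show that
\begin{equation}\label{eq:step}
 \E f(x+X)\le\E f(x+\si Z)+K\E X_+^p
\end{equation}
whenever $\E X\le0$, $\E X^2\le\si^2$ and $\E X_+^p<\infty$. Since
$\E f(x+\si Z)$ is nondecreasing in $\si\ge0$, one may assume that $X$ is simple
and $\E X^2=\si^2>0$. For $0\le r\le1$ let
\[
 \Phi(r):=\E f\big(x+rX+\si\sqrt{1-r^2}\,Z\big),\qquad
 h_r(y):=\E f''\big(x+ry+\si\sqrt{1-r^2}\,Z\big).
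\]
Lemma~\ref{lem:zero} applies to $h_r$ with $\omega(u)=Kp(p-1)(ru)_+^{p-2}$. By
\eqref{eq:zb} and Gaussian integration by parts, for $0<r<1$
\begin{align*}
 \Phi'(r)&=r\si^2\big(\E h_r(X^*)-\E h_r(X)\big)\\
 &\le Kp(p-1)r^{p-1}\si^2\E(X^*)_+^{p-2}=Kp\,r^{p-1}\E X_+^p .
\end{align*}
Integration in $r$ gives \eqref{eq:step}.

Consider now the adapted case, which includes the independent one. Put
\[
 U(v,x):=\E f(x+\sqrt v\,Z),\qquad S_k:=\sum_{i\le k}X_i,\qquad
 v_k:=1-\sum_{i\le k}\E(X_i^2|\G_{i-1}).
\]
For each $v\ge0$ one has $U(v,\cdot)\in\F^2$, $K_p(U(v,\cdot))\le K$ and
$U(v,\cdot)\ge f$. Also, $v_k$ is nonnegative and $\G_{k-1}$-measurable. So
\eqref{eq:step}, applied conditionally to $U(v_k,\cdot)$, yields
\[
 \E\big(U(v_k,S_k)\,|\,\G_{k-1}\big)\le U(v_{k-1},S_{k-1})
 +K\E\big((X_k)_+^p\,|\,\G_{k-1}\big).
\]
Hence $\E f(S)\le\E U(v_n,S_n)\le U(1,0)+K\be$, which is \eqref{eq:I}. Exactness
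follows from \eqref{eq:lower} with $c=0$.

\medskip
(II) Denote the right-hand side of \eqref{eq:II} by $B(f)$. By \eqref{eq:lower},
only the inequality $M_p(f,\be)\le B(f)$ needs proof. Here $\al=p-3\ge1$ and
$f'''=\rho^\al$ with a convex $\rho\ge0$. For real $y$ and $s>0$ the function
$v\mapsto v\rho(y+s/v)$ is convex on $(0,\infty)$, being a supremum of affine
functions. So the function
\begin{equation}\label{eq:persp}
 v\longmapsto v^\al f'''(y+s/v)=\big(v\rho(y+s/v)\big)^\al
\end{equation}
is convex on $(0,\infty)$.

It is enough to treat functions $f\in\F^3$ with $\ell_p(f)<\infty$ for which
$v\mapsto v^\al f'''(y+s/v)$ is strictly convex for all such $y$ and $s$. Indeed,
the nonnegative function
\[
 f_*(x):=\tfrac12\int_\R(x-t)_+^2\big(\ln(1+e^t)\big)^\al\,dt
\]
is of this kind, by \eqref{eq:persp} and because $\ln(1+e^t)$ has a positive
second derivative. Then so is $f+\ep f_*$ for each $\ep>0$, and one can let
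$\ep\downarrow0$ in
\[
 M_p(f,\be)\le M_p(f+\ep f_*,\be)\le B(f+\ep f_*)\le B(f)+\ep B(f_*).
\]

Take $R$, $H$, $b$ and $D$ as in Lemma~\ref{lem:opt}. By \eqref{eq:Psi}, the
function $v\mapsto\Psi(1/v)$ is now strictly convex. Suppose that $D$ has two
maximizers $u_1<u_2$ in $[0,R)$. Then $\Psi(u_2)=b$ and, by Rolle's theorem,
$\Psi(u_*)=b$ for some $u_*\in(u_1,u_2)$. Strict convexity gives $\Psi(u)>b$ for
all $u>u_2$. So $D$ is strictly increasing on $[u_2,R]$, a contradiction.
Consequently
\[
 H=(1-w)\delta_c+w\delta_R,\qquad (1-w)c^{p-2}+wR^{p-2}\le\be,
\]
for some $c\in[0,R)$ and $w\in[0,1]$ depending on $R$.

Let $R\to\infty$. Then $w\to0$ and, along a subsequence,
$c\to c_*\in[0,c_\be]$ and $wR^{p-2}\to\gamma\le\be-c_*^{p-2}$. Use
\eqref{eq:split}, where now $\la R^p\to\gamma$. The contribution of the event
$\Pi_\la=0$ to $\E f(Y_H)$ is $e^{-\la}\E f(Y'-R\la)$, which tends to
$\E f(Y_{c_*})$. For any $L>\ell_p(f)$ there is $C>0$ such that
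$f(x)\le C+Lx_+^p$ on $\R$. Hence the contribution of the event $\Pi_\la\ge1$ is
at most
\[
 \sum_{j\ge1}\frac{\la^j}{j!}\Big(C+L\big(Rj+\|Y'\|_p\big)^p\Big),
\]
which tends to $L\gamma$ because $\|Y'\|_p$ stays bounded. By \eqref{eq:reduce},
\[
 M_p(f,\be)\le\E f(Y_{c_*})+\ell_p(f)\gamma\le B(f).
\]

\medskip
(III) If $f'''\equiv0$, then $\E f(Y_H)$ is the same for all $H\in\HH_R$, and
\eqref{eq:reduce} gives the result. Otherwise the function
$\phi_0(y):=\E f'''(Z+y)$ is positive and continuous. Fix $\eta>0$ such that
$\phi_0(\eta)<(1+\al)\phi_0(0)$.

Use the notation of Lemma~\ref{lem:opt}. As $\be\to0$, with $R>c_\be$ varying
arbitrarily, $H$ converges weakly to $\delta_0$. Hence $Y_H\to Z$ in
distribution, since $(e^{itu}-1-itu)/u^2$ is bounded and continuous in $u$ for
each real $t$. The monotone function $f'''$ is continuous almost everywhere. So
\eqref{eq:growth} and the bound on $\E|Y_H|^p$ in Lemma~\ref{lem:lower} imply
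that $\phi(y)\to\phi_0(y)$ for each $y$. They also imply that
$\phi(y)=O(1+y^\al)$ for $y\ge0$, uniformly in $\be\le1$ and $R$. Therefore
there are positive $\be_1$, $m$ and $C$, depending only on $p$ and $f$, such that
for all $\be\le\be_1$, $R>c_\be$ and $u>0$
\begin{equation}\label{eq:apriori}
 \phi(\eta)<(1+\al)\phi(0),\qquad mu^{-\al}\le\Psi(u)\le C(1+u^{-\al}).
\end{equation}

The function $\psi'(u)=u^\al\Psi(u)=u^{-3}\int_0^uy(u-y)\phi(y)\,dy$ is
continuously differentiable for $u>0$. The positive and negative parts of
$3s^2-2s$ both have integral $4/27$ over $[0,1]$, and $\phi$ is nondecreasing. So
for $0<u\le\eta$
\begin{equation}\label{eq:osc}
\begin{aligned}
 u\psi''(u)=\int_0^1(3s^2-2s)\phi(su)\,ds
 &\le\tfrac4{27}\big(\phi(\eta)-\phi(0)\big)\\
 &<\tfrac\al6\,\phi(0)\le\al\psi'(u).
\end{aligned}
\end{equation}
Thus $\Psi$ is strictly decreasing on $(0,\eta]$. Fix $\eta_1\in(0,\eta)$ with
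$m\eta_1^{-\al}>C(1+\eta^{-\al})$. By \eqref{eq:apriori},
$\Psi(u)<\Psi(\eta_1)$ for all $u\ge\eta$. It follows that
\begin{equation}\label{eq:cross}
 \Psi(u)<\Psi(c)\qquad\text{whenever }0<c\le\eta_1\text{ and }u>c .
\end{equation}

Let $\be\le\be_0:=\min(\be_1,\eta_1^{p-2})$ and $c:=\min\supp H$, so that
$c\le c_\be\le\eta_1$ and $c<R$. The point $c$ maximizes $D$. It is not $0$,
since $\Psi(0+)=\infty$. Hence $b=\Psi(c)>0$, and by \eqref{eq:cross} $D$ is
strictly decreasing on $[c,R]$. Now (ii) gives $H=\delta_c$, and (iii) gives
$c=c_\be$. This holds for every $R>c_\be$, so that \eqref{eq:III} follows from
\eqref{eq:reduce}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:powers}]
Formulas \eqref{eq:small} and \eqref{eq:large} are parts (I) and (II) of
Theorem~\ref{th:main} for $f=(\cdot-x)_+^p$. For \eqref{eq:poisson}, suppose
first that $q<p$, and apply Lemma~\ref{lem:opt} to $f=(\cdot-x)_+^q$. Up to a
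positive constant factor, $\Psi(1/v)$ equals $v^{p-q}k(v)$, where
\[
 k(v):=\int_0^1s(1-s)\E\big(s+v(Y_H-x)\big)_+^{q-3}\,ds .
\]
The function $k$ is convex on $[0,\infty)$. Since $x\le0$, Jensen's inequality
gives $k(v)\ge k(0)>0$, so that $k$ is nondecreasing. Hence $\Psi$ is positive
and strictly decreasing, $D$ has a unique maximizer $c$, and $H=\delta_c$. As
$c\le c_\be<R$, one must have $b>0$, and then $c=c_\be$.

For $q=p$, apply this result to simple summands, with an exponent $p'>p$ and with
$\max\big(\be,\sum\E(X_i)_+^{p'}\big)$ in place of $\be$, and let
$p'\downarrow p$. The reverse inequality is contained in Lemma~\ref{lem:lower}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gap}]
(a) For $N>0$ put
\[
 g(y):=(y-1)_+^p+\tfrac2N\,(y+N)_+^p,\qquad \ell:=\ell_p(g)=1+\tfrac2N,
\]
and $\chi(u):=\A_{\delta_u}g(0)-\ell u^{p-2}$ for $u\ge0$. As $N\to\infty$, one
has $\chi(1)-\chi(0)=O(N^{p-4})-\ell$. Since $p<4$, one can fix $N$ so that
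$\chi(1)<\chi(0)$. The maximum of $\chi$ over $[0,1]$ is then attained at some
$u_0<1$. On the other hand, since $p>3$,
\[
 \chi(u)=\frac{g(u)-g(0)-g'(0)u}{u^2}-\ell u^{p-2}\sim p\,u^{p-3}\to\infty
 \qquad\text{as }u\to\infty .
\]
Choose $u_1>1$ with $\chi(u_1)>\chi(u_0)$, and let $G$ be the probability measure
on $\{u_0,u_1\}$ with $\int u^{p-2}G(du)=1$. Then $\int\chi\,dG>\chi(u_0)$.

Take $f(y):=g(\si y)$ and $\be:=\si^{2-p}$, so that $\ell_p(f)=\si^p\ell$ and
$c_\be=1/\si$. Let $Q$ be any probability measure on $[0,u_1]$, and let $H$ be
its image under $u\mapsto u/\si$. Then $\si Y_H$ is distributed as $Y_{\si^2Q}$.
By Dynkin's formula, uniformly in $Q$ as $\si\downarrow0$,
\[
 \E f(Y_H)=g(0)+\si^2\int\big(\chi(u)+\ell u^{p-2}\big)Q(du)+o(\si^2).
\]
The choice $Q=\delta_u$, $0\le u\le1$, shows that the right-hand side of
\eqref{eq:II} equals $g(0)+\si^2(\ell+\chi(u_0))+o(\si^2)$. The choice $Q=G$ and
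Lemma~\ref{lem:lower} show that the left-hand side is at least
$g(0)+\si^2(\ell+\int\chi\,dG)+o(\si^2)$. The latter is greater for small $\si$.

(b) Let $f=(\cdot-x)_+^p$, $H\in\HH_R$ and $c=c_\be$. If $y\ge x$, then
\[
 \A_{\delta_u}f(y)=p(p-1)\int_0^1(1-s)(y-x+su)^{p-2}\,ds
\]
is a nondecreasing concave function of $u^{p-2}$, because $p-2\ge1$. So
$\A_Hf(y)\le\A_{\delta_c}f(y)$, by Jensen's inequality. If $y<x$, then
$0\le\A_{\delta_u}f(y)\le u^{p-2}$, whence $\A_Hf(y)\le\be$. In both cases
$\A_Hf(y)-\A_{\delta_c}f(y)\le\be$, and \eqref{eq:gap} follows from
\eqref{eq:var} and \eqref{eq:reduce}.

By \eqref{eq:lower}, each term on the right of \eqref{eq:gap} is a lower bound
for $M_p(f,\be)$. Letting $\be\to0$, and then instead $x\to\infty$, shows that
neither coefficient can be reduced. Finally, \eqref{eq:var} with $H_0=\delta_0$
and $H_1=\delta_c$ gives
$\E f(Y_c)-\E f(Z)\sim\frac c6\E f'''(Z)$ as $\be\to0$. This eventually exceeds
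$\be=c^{p-2}$, so that $Y_c$ cannot be replaced by $Z$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:class}]
The ``if'' part is \eqref{eq:step}. For the converse, note that
$\E f(x+\si Z)=f(x)+\si^2f''(x)/2+o(\si^2)$ as $\si\downarrow0$. The choices
$X=-\si$ and $X=0$ in \eqref{eq:class} give $f'\ge0$ and $f''\ge0$. Next, for a
real $u\ne0$ take $X=u(\zeta-\ep)$ and $\si^2=\ep u^2$, where $\zeta$ is a
Bernoulli r.v.\ with mean $\ep$. The terms of order $\ep$ in \eqref{eq:class}
yield
\[
 f(x+u)-f(x)-uf'(x)-\tfrac12u^2f''(x)\le Ku_+^3 .
\]
This inequality is preserved by convolution with a smooth compactly supported
probability density. For a smooth function it gives $0\le f'''\le6K$, on letting
$u\uparrow0$ and $u\downarrow0$. Hence $f''$ is nondecreasing and Lipschitz with
constant $6K$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:square}]
One may assume that the $X_i$'s are simple, with variances $\si_i^2>0$. Let
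$\si^2:=\sum\si_i^2\le1$, $f:=(\cdot-x)_+^2$ and
$W_r:=rS+\sqrt{1-r^2\si^2}\,Z$. For $0<r<1$ the function
\[
 h_i(y):=2\P\Big(ry+r\sum_{j\ne i}X_j+\sqrt{1-r^2\si^2}\,Z>x\Big)
\]
is nondecreasing and Lipschitz with constant $L_r:=2r/\sqrt{2\pi(1-r^2)}$. Apply
Lemma~\ref{lem:zero} with $\omega(u)=L_ru_+$, and note that
$\si_i^2\E(X_i^*)_+=\frac12\E(X_i)_+^3$ by \eqref{eq:zb}. As in the proof of
\eqref{eq:step},
\[
 \frac d{dr}\E f(W_r)=r\sum\si_i^2\big(\E h_i(X_i^*)-\E h_i(X_i)\big)
 \le\frac{\be\,r^2}{\sqrt{2\pi(1-r^2)}} .
\]
The last expression has integral $\be\sqrt{2\pi}/8$ over $(0,1)$. It remains to
note that $W_0=Z$ and that $\E f(S)\le\E f(W_1)$, by Jensen's inequality.
\end{proof}

\end{document}
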